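\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbf{\Theta}_B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Pluralistic Alignment Revisited:\\ A Short Proof for Offline Multi-Party RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-party reinforcement learning from human feedback (RLHF) fits a reward to each of several parties and then chooses one policy for all of them. For linear rewards with a shared low-rank structure, Zhong et al.\ proved that joint maximum likelihood is accurate for every party, and hence that a pessimistic policy nearly maximizes Nash welfare. We give a short proof for the same estimator under the same assumptions. It compares the estimator with two feasible points: the truth, and the truth projected onto the fitted subspace. The only concentration result it quotes is Hoeffding's inequality. The proof removes a logarithmic factor from the bound, has explicit constants, and treats Nash, Utilitarian, and Egalitarian welfare together. We also give a short proof of the companion guarantee for the pessimistic von Neumann winner.
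\end{abstract}

\section{Introduction}

A policy that serves several parties has to be judged against each party's preferences. When those preferences are learned from offline comparisons, small error on average is not enough: under Egalitarian welfare, for example, a single misjudged party can determine the outcome.

\citet{zhong} give a guarantee for every party. In their model, each of $M$ parties supplies $n$ comparisons, and the $d$-dimensional reward parameters lie in an unknown subspace of dimension $r$. Their main result (Theorems~3.3 and~3.4 there) concerns the joint maximum likelihood estimator (MLE). With probability at least $1-\delta$, its error is at most a constant times
\begin{equation}\label{eq:old}
 \sqrt{\frac1n\Big(r^2+\frac{dr^2\log d}{M}+\log(M/\delta)\Big)}
\end{equation}
for all parties at once. The pessimistic Nash welfare policy then has sub-optimality of the same order, multiplied by a coverage coefficient.

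\paragraph{Example (one badly estimated party).}
Counting parameters suggests a total squared error of order $r(d+M)/n$. Suppose that all of this error belongs to one party and lies inside the true subspace. The subspace is then recovered exactly, yet that party's error exceeds \eqref{eq:old} by a factor $\sqrt{M/r}$, up to logarithms. A proof must therefore use the optimality of the MLE for each party, in a subspace that was fitted from that party's own labels.

The original proof starts with a preliminary error bound that ignores the rank. It refines this bound with a fine net of orthonormal frames and tail inequalities for quadratic forms, aligns the fitted and true bases by the Davis--Kahan theorem, and then perturbs each party's logistic score. We ask:
\begin{center}
\textit{Can the guarantee for every party be read directly from the optimality of the MLE?}
\end{center}

\paragraph{Our approach and technical novelty.}
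As in \citet{zhong}, we pass from the total error to the subspace and then to the individual party. Two changes make the tools above unnecessary.

First, we compare each party's estimate with the \emph{projection} of its true parameter onto the fitted subspace, and expand both losses at the true parameter. The noise orthogonal to the fitted subspace cancels. Scores are evaluated only at the truth, and no basis has to be aligned. The dependence on the fitted subspace is carried by one number, $r-\tr(\hat PP)$, where $\hat P$ and $P$ are the fitted and true projections. The total error bounds this number in one line.

Second, we write a low-rank test matrix as a product of points from two unit balls. The textbook net argument for a bilinear form then applies at the fixed scale $1/4$. Its discretization error absorbs itself, so neither a preliminary bound nor a factor $\log d$ appears. The same lemma handles the empirical covariances and the individual scores.

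The paper makes the following contributions.
\begin{itemize}
\item \textbf{A short proof of the estimation bound.} Theorem~\ref{th:est} gives \eqref{eq:old} without $\log d$. It follows from one concentration lemma and one deterministic lemma, both proved in full.
\item \textbf{One argument for all welfare objectives.} Theorem~\ref{th:sub} uses only that welfare is monotone and homogeneous. It needs no separate estimates for geometric means or order statistics.
\item \textbf{General pairwise preferences.} Theorem~\ref{th:von} recovers the von Neumann winner guarantee of \citet[Theorem~4.1]{zhong}, with the number of actions replaced by its square root.
\end{itemize}

\subsection{Related Work}

\paragraph{Offline RLHF theory.}
\citet{zhu} analyze a single linear reward by combining strong convexity of the likelihood with pessimism, and we use both ideas. The multi-party model and both algorithms below are due to \citet{zhong}. \citet{park} and \citet{liu} treat richer shared representations through bracketing numbers. The guarantee for individual users in Theorem~3.1 of \citet{park} refits each user on held-out data, whereas the estimator here uses every comparison for both the subspace and the coefficients.

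\paragraph{Shared representation learning.}
The route from total error to subspace error comes from \citet{du} and \citet{tripuraneni}. Our one-line version of that step is an elementary case of the $\sin\theta$ theorem of \citet{wedin}, and \citet{tripuraneni} use a similar inequality. Closest to our proof in form is the work of \citet{duan}. For a penalized multi-task estimator, they separate a deterministic analysis from bounds on the projected scores and on the spectral norm of the score matrix. We adopt this separation. In our argument the spectral norm would add a term $r^2\log(1/\delta)/M$, which \eqref{eq:old} does not allow for all $\delta$, so we test the score matrix against low-rank matrices directly. \citet{tian} study penalized estimators for approximately shared subspaces, including generalized linear models. They, \citet{niu}, and \citet{cai} also obtain sharper rates for spectral estimators under other design assumptions. Those results do not concern the constrained MLE.

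\paragraph{Nets and projections.}
Lemma~\ref{le:net} adapts the usual net bound for the spectral norm \citep[Section~4.4]{vershynin}. Logarithm-free bounds over low-rank matrices are known from \citet{candes}. Comparing a constrained minimizer with the projection of the truth is the standard device behind oracle inequalities and C\'ea's lemma. Our contribution is to show that these elementary devices prove the whole theorem.

\paragraph{Preferences beyond scalar reward models.}
Von Neumann winners were brought to preference learning by \citet{dudik}, and the coverage condition of Section~\ref{sec:ext} comes from \citet{cui1}. Our proof takes the opponent's best response to be pure. \citet{cui2} use this observation to improve the dependence on the number of actions in offline zero-sum games; see also \citet{yan}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle Z,Y\rangle=\tr(Z^\top Y)$, and $\|x\|_\Sigma^2=x^\top\Sigma x$. For a matrix $Z$ and an integer $k\ge1$, put
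\[
 |Z|_k=\max\{\langle Z,Y\rangle:\ \rank Y\le k,\ \|Y\|_F\le1\}.
\]
In particular $|Z|_1=\|Z\|$, for matrices and for column vectors.

\subsection{Offline Data Collection and Comparison Model}
Consider a contextual bandit with states $\mathcal S$, actions $\mathcal A$, and a known state distribution $\rho$. Party $m\in[M]=\{1,\dots,M\}$ answers $n$ queries $(s_m^i,a_{m,1}^i,a_{m,0}^i)$. The $Mn$ queries are i.i.d.\ and have state marginal $\rho$. The label $y_m^i\in\{0,1\}$ equals $1$ when $a_{m,1}^i$ is preferred. Given the queries, the labels are independent.

\subsection{Social Welfare Function}
A \emph{welfare function} is a map $W:(0,\infty)^M\to(0,\infty)$ that is nondecreasing in each coordinate and satisfies $W(1,\dots,1)=1$ and $W(cv)=cW(v)$ for $c>0$. Examples are Nash welfare $(\prod_m v_m)^{1/M}$, Utilitarian welfare $\frac1M\sum_m v_m$, Egalitarian welfare $\min_m v_m$, and all other power means.

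\section{Reward-Representable Regime}

\paragraph*{Reward-based Model}
Let $\phi:\mathcal S\times\mathcal A\to\R^d$ be a known feature map with $\|\phi(s,a)\|\le L$, and let $\Ball=\{\theta\in\R^d:\|\theta\|\le B\}$. Rewards have the form $R_\theta(s,a)=\langle\theta,\phi(s,a)\rangle+C_0$ with a fixed $C_0>BL$. Party $m$ has parameter $\theta_m^*=U^*\alpha_m^*$, where $U^*\in\R^{d\times r}$ has orthonormal columns and $0<b\le\|\alpha_m^*\|\le B$. Labels follow the Bradley--Terry--Luce model: given the queries,
\[
 \Prob(y_m^i=1)=\Phi(\langle\theta_m^*,X_{m,i}\rangle),\qquad
 X_{m,i}=\phi(s_m^i,a_{m,1}^i)-\phi(s_m^i,a_{m,0}^i),
\]
where $\Phi(x)=1/(1+e^{-x})$. Note that $\|X_{m,i}\|\le2L$. We write $\Theta^*=(\theta_1^*,\dots,\theta_M^*)$, $\Sigma_m=\frac1n\sum_iX_{m,i}X_{m,i}^\top$, and $\Sigma_*=\E\Sigma_m$.

\subsection{Pessimistic Welfare Algorithm}
We recall Algorithm~1 of \citet{zhong}, for a welfare function $W$ and a radius $\Gamma$.

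\textbf{Step 1: MLE and confidence sets.} The loss of party $m$ is
\[
 \ell_m(\theta)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{\langle\theta,X_{m,i}\rangle}\big)-y_m^i\langle\theta,X_{m,i}\rangle\Big].
\]
Let $(\hat U,\hat\alpha)$ be any minimizer of $\sum_m\ell_m(U\alpha_m)$ subject to $U^\top U=I_r$ and $\|\alpha_m\|\le B$ for all $m$. Set $\hat\theta_m=\hat U\hat\alpha_m$ and $\mathcal C_m=\{\theta\in\Ball:\|\theta-\hat\theta_m\|_{\Sigma_m}\le\Gamma\}$.

\textbf{Step 2: Policy optimization.} For a deterministic policy $\pi$, let $V_\theta(\pi)=\E_{s\sim\rho}R_\theta(s,\pi(s))$. The output $\hat\pi$ maximizes
\[
 \hat J(\pi)=\min_{\theta_1\in\mathcal C_1,\dots,\theta_M\in\mathcal C_M}W\big(V_{\theta_1}(\pi),\dots,V_{\theta_M}(\pi)\big).
\]

\subsection{Sub-optimality}
Let $\pi^*$ maximize the true welfare $J(\pi)=W(V_{\theta_1^*}(\pi),\dots,V_{\theta_M^*}(\pi))$, and put $\texttt{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. Our two assumptions are those of \citet{zhong}.

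\begin{assumption}[Diversity]\label{as:div}
The $r$ largest eigenvalues of $\Theta^{*\top}\Theta^*/M$ lie in $[\nu,\kappa\nu]$, where $\nu>0$ and $\kappa=O(1)$.
\end{assumption}

\begin{assumption}[Features]\label{as:feat}
$C_{\min}I\preceq\Sigma_*\preceq C_{\max}I$, where $C_{\min}>0$.
\end{assumption}

The constants in our bounds are
\[
 \gamma=\Phi'(2BL),\qquad \chi=\frac{C_{\max}}{\gamma C_{\min}},\qquad
 K=34\chi\Big(1+\chi\sqrt\kappa\,\frac{B+1/L}{b}\Big).
\]

\begin{theorem}\label{th:est}
Let Assumptions~\ref{as:div} and~\ref{as:feat} hold, let $\delta\in(0,1)$, and let
$n\ge(36L^2/C_{\min})^2\big(2d+\log(4M/\delta)\big)$. With probability at least $1-\delta$,
\[
 \max_{m\in[M]}\|\hat\theta_m-\theta_m^*\|_{\Sigma_m}\le
 \Gamma_0:=K\sqrt{\frac1n\Big(r^2+\frac{dr^2}{M}+\log(M/\delta)\Big)}.
\]
\end{theorem}
\textit{Proof Sketch.} Comparison with the truth bounds the distance between the fitted and true subspaces. Comparison with the projected truth bounds each party's error by that distance plus an $r$-dimensional noise term. One net lemma controls all the random quantities. The complete proof is in Appendix~\ref{pf:est}. \qed

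The sample-size condition is an explicit form of the condition $n\gg d+\log(M/\delta)$ of \citet{zhong}; Section~\ref{sec:disc} compares the constants. To pass from estimation to welfare, we use their concentratability coefficient
\[
 C^*=\max_m\big\|\Sigma_m^{-1/2}\,\E_{s\sim\rho}\phi(s,\pi^*(s))\big\|.
\]

\begin{theorem}\label{th:sub}
In the setting of Theorem~\ref{th:est}, with probability at least $1-\delta$, every welfare function $W$ and every radius $\Gamma\ge\Gamma_0$ give
\[
 \texttt{SubOpt}(\hat\pi)\le2\,\frac{C_0+BL}{C_0-BL}\,C^*\Gamma .
\]
\end{theorem}
\textit{Proof Sketch.} Pessimism lowers each party's value of $\pi^*$ by at most a fixed fraction, so it lowers the welfare of $\pi^*$ by at most that fraction. See Appendix~\ref{pf:sub}. \qed

A radius of order \eqref{eq:old} gives Theorems~3.4 and~3.8 of \citet{zhong}. The radius $\Gamma_0$ gives the same conclusions without $\log d$.

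\section{Extension to General Pairwise-Preference Model}\label{sec:ext}

This section is independent of the previous one. Let $|\mathcal S|=S$ and $|\mathcal A|=A$ be finite, and assume no reward model. Party $m$ prefers $a$ to $a'$ at state $s$ with probability $(1+N_{s,m}^*(a,a'))/2$, where $N_{s,m}^*$ is skew-symmetric. Put $N_s^*=\frac1M\sum_mN_{s,m}^*$. Fix a \emph{von Neumann winner} $p_s^*$, that is, a distribution on $\mathcal A$ with $p_s^{*\top}N_s^*q\ge0$ for every distribution $q$.

\subsection{Pessimistic Von Neumann Winner Algorithm}
For $a\ne a'$, let $k_{s,m}(a,a')$ count the queries to party $m$ with state $s$ and unordered pair $\{a,a'\}$. Let $N_{s,m}(a,a')$ be the fraction won by $a$ minus the fraction won by $a'$, or $0$ if there are no such queries. With $\eta=\log(4MSA^2/\delta)$, define
\[
 N_s=\frac1M\sum_mN_{s,m},\qquad
 B_s(a,a')=\sqrt{\frac{2\eta}{\max\{1,\min_mk_{s,m}(a,a')\}}},
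\]
both with zero diagonal. Algorithm~2 of \citet{zhong} chooses a distribution $\hat p_s$ maximizing $\min_qp^\top(N_s-B_s)q$ over $p$. Its output $\hat p$ draws a policy $\pi$ by sampling $\pi(s)\sim\hat p_s$ independently across states.

\subsection{Performance Guarantee}
Let $w_s(a,a')$ be the probability that a query has state $s$ and unordered pair $\{a,a'\}$. Suppose that
\begin{equation}\label{eq:cover}
 p_s^*(a)\le C^\dagger w_s(a,a')\qquad\text{for all $s$ and $a\ne a'$}.
\end{equation}
The coefficient in Section~4.2 of \citet{zhong} is a valid choice of $C^\dagger$: it is a maximum over all opponents, and the opponent who always plays $a'$ gives \eqref{eq:cover}.

\begin{theorem}\label{th:von}
Let $\varepsilon=8\eta\sqrt{AC^\dagger/n}$. With probability at least $1-\delta$,
\[
 \min_q\hat p_s^\top N_s^*q\ge-\varepsilon\ \text{ for all }s,
 \qquad
 \E_{\pi\sim\hat p}\,\E_{s\sim\rho}N_s^*(\pi(s),\pi'(s))\ge-\varepsilon\ \text{ for all policies }\pi'.
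\]
\end{theorem}
The proof is in Appendix~\ref{pf:von}. The bound of \citet{zhong} is the same with $A$ in place of $\sqrt A$.

\section{Conclusion}
The guarantee for each party in low-rank multi-party RLHF follows from two comparisons of the likelihood and one net argument. Monotonicity and homogeneity then carry it to the welfare of the collective policy.

\section{Discussion}\label{sec:disc}
\paragraph{Constants.}
Since $dC_{\min}\le\tr\Sigma_*\le4L^2$, a constant that depends freely on $L$ and $C_{\min}$ can conceal the dimension. Our $K$ depends only on $BL$, $bL$, $\kappa$, and $C_{\max}/C_{\min}$. The ratio $L^2/C_{\min}$ enters only the sample-size condition. It is implicit in the condition of \citet{zhong} too, because their Lemma~B.1 derives sub-Gaussianity from the bound on $\phi$. If the covariance bounds \eqref{eq:design} below are known for another reason, our proof needs only $n\ge2d+\log(4M/\delta)$, with $1/L$ replaced by $12/\sqrt{C_{\max}}$ in $K$.

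\paragraph{Future work.}
\citet{zhong} leave a gap of $\sqrt r$ between their upper and lower bounds, and we do not close it. Lemma~\ref{le:det} measures the subspace error in Frobenius norm, although its second comparison needs only the spectral norm. A sharper spectral bound for the subspace fitted by the MLE would therefore improve Theorem~\ref{th:est} directly.

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2026)]{cai}
T.~Cai, A.~Chakraborty, and S.~Kpotufe.
The geometry of multitask learning: Sharp rates for shared subspace estimation.
arXiv:2610.40713, 2026.

\bibitem[Cand\`es and Plan(2011)]{candes}
E.~J. Cand\`es and Y.~Plan.
Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements.
\emph{IEEE Transactions on Information Theory}, 57(4), 2011.

\bibitem[Cui and Du(2022a)]{cui1}
Q.~Cui and S.~S. Du.
When are offline two-player zero-sum Markov games solvable?
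In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Cui and Du(2022b)]{cui2}
Q.~Cui and S.~S. Du.
Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus.
arXiv:2206.00159, 2022.

\bibitem[Du et~al.(2021)]{du}
S.~S. Du, W.~Hu, S.~M. Kakade, J.~D. Lee, and Q.~Lei.
Few-shot learning via learning the representation, provably.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Duan and Wang(2023)]{duan}
Y.~Duan and K.~Wang.
Adaptive and robust multi-task learning.
\emph{Annals of Statistics}, 51(5), 2023. arXiv:2202.05250.

\bibitem[Dud\'ik et~al.(2015)]{dudik}
M.~Dud\'ik, K.~Hofmann, R.~E. Schapire, A.~Slivkins, and M.~Zoghi.
Contextual dueling bandits.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
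\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Liu et~al.(2025)]{liu}
R.~Liu, P.~Wang, D.~Li, C.~Shen, and J.~Yang.
A shared low-rank adaptation approach to personalized RLHF.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2025.

\bibitem[Mitzenmacher and Upfal(2005)]{mitzenmacher}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem[Niu et~al.(2024)]{niu}
X.~Niu, L.~Su, J.~Xu, and P.~Yang.
Learning with shared representations: Statistical rates and efficient algorithms.
arXiv:2409.04919, 2024.

\bibitem[Park et~al.(2024)]{park}
C.~Park, M.~Liu, D.~Kong, K.~Zhang, and A.~Ozdaglar.
RLHF from heterogeneous feedback via personalization and preference aggregation.
arXiv:2405.00254, 2024.

\bibitem[Tian et~al.(2025)]{tian}
Y.~Tian, Y.~Gu, and Y.~Feng.
Learning from similar linear representations: Adaptivity, minimaxity, and robustness.
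\emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Tripuraneni et~al.(2021)]{tripuraneni}
N.~Tripuraneni, C.~Jin, and M.~I. Jordan.
Provable meta-learning of linear representations.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wedin(1972)]{wedin}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
\emph{BIT}, 12, 1972.

\bibitem[Yan et~al.(2022)]{yan}
Y.~Yan, G.~Li, Y.~Chen, and J.~Fan.
Model-based reinforcement learning for offline zero-sum Markov games.
arXiv:2206.04044, 2022.

\bibitem[Zhong et~al.(2024)]{zhong}
H.~Zhong, T.~Gao, Z.~S. Wu, L.~Zhang, W.~J. Su, and Z.~Deng.
Provable pluralistic alignment: Multi-party RLHF under offline human feedback.
arXiv:2403.05006, 2024. Numbering refers to the revised version with this title.

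\bibitem[Zhu et~al.(2023)]{zhu}
B.~Zhu, M.~I. Jordan, and J.~Jiao.
Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons.
In \emph{International Conference on Machine Learning}, 2023.

\end{thebibliography}

\appendix

\section{Technical Details for Reward-Based Model}

Define the errors $\Delta_m=\hat\theta_m-\theta_m^*$ and the scores $g_m=-\nabla\ell_m(\theta_m^*)$. Let $\Delta$ and $G$ be the $d\times M$ matrices with these columns.

\begin{proposition}[\citealp{hoeffding}]\label{pr:hoeff}
Let $T$ be a finite sum of independent centered random variables, the $i$-th of which lies in an interval of length $c_i$. If $\sum_ic_i^2\le2\tau^2$, then $\Prob(T>\tau\sqrt u)\le e^{-u}$ for all $u>0$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:est}}\label{pf:est}

\begin{lemma}[Concentration]\label{le:net}
Let $Z$ be a random $p\times q$ matrix such that $\Prob(\langle Z,Y\rangle>\tau\sqrt u)\le e^{-u}$ for every $u>0$ and every fixed $Y$ with $\|Y\|_F\le1$. For each $k\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
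\[
 |Z|_k\le3\tau\sqrt{k(p+q)+t}.
\]
\end{lemma}
\begin{proof}
By the singular value decomposition, the matrices in the definition of $|Z|_k$ are exactly the products $QR$ with $Q\in\R^{p\times k}$, $\|Q\|\le1$ and $R\in\R^{k\times q}$, $\|R\|_F\le1$. Choose a maximal $1/4$-separated subset of each of these two unit balls, in its own norm. These are $1/4$-nets. They have at most $9^{pk}$ and $9^{kq}$ points, since the open balls of radius $1/8$ around the points are disjoint and lie in a ball of radius $9/8$.

Let $QR$ attain $|Z|_k$, and let $Q_0,R_0$ be nearest net points. In the identity
\[
 QR=Q_0R_0+(Q-Q_0)R+Q_0(R-R_0),
\]
each of the last two terms has rank at most $k$ and Frobenius norm at most $1/4$. Hence $|Z|_k\le\langle Z,Q_0R_0\rangle+\frac12|Z|_k$. A union bound over pairs of net points, with $u=k(p+q)\log9+t$, gives $|Z|_k\le2\tau\sqrt u$ with probability at least $1-e^{-t}$. Finally, $4\log9<9$.
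\end{proof}

\begin{lemma}[Two comparisons]\label{le:det}
Let Assumption~\ref{as:div} hold. Suppose that $0<\mu\le\Lambda$ and that, for all $m$ and all $\theta\in\Ball$,
\begin{equation}\label{eq:quad}
 \mu\|\theta-\theta_m^*\|^2\le\ell_m(\theta)-\ell_m(\theta_m^*)+\langle g_m,\theta-\theta_m^*\rangle\le\Lambda\|\theta-\theta_m^*\|^2 .
\end{equation}
Then, for every $m$,
\[
 \mu\|\Delta_m\|\le\|U^{*\top}g_m\|+\big(\|g_m\|+\Lambda B\big)\frac{|G|_{2r}}{\mu\sqrt{\nu M}}.
\]
\end{lemma}
\begin{proof}
Let $P=U^*U^{*\top}$ and $\hat P=\hat U\hat U^\top$. Both projections have trace $r$, so
\[
 \zeta:=\sqrt{r-\tr(\hat PP)}=\|(I-\hat P)P\|_F=\|\hat P(I-P)\|_F .
\]
Since $\hat P$ fixes every $\hat\theta_m$, we also have $(I-\hat P)\Delta=\hat P\Theta^*-\Theta^*$.

\textbf{Step 1: Comparison with the truth.} The truth is feasible, so $\sum_m\ell_m(\hat\theta_m)\le\sum_m\ell_m(\theta_m^*)$. Summing the lower bound in \eqref{eq:quad} and using $\rank\Delta\le2r$ gives $\mu\|\Delta\|_F^2\le\langle G,\Delta\rangle\le|G|_{2r}\|\Delta\|_F$. By Assumption~\ref{as:div}, $\Theta^*\Theta^{*\top}\succeq\nu MP$. Therefore
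\begin{equation}\label{eq:zeta}
 \sqrt{\nu M}\,\zeta\le\|(I-\hat P)\Theta^*\|_F=\|(I-\hat P)\Delta\|_F\le\|\Delta\|_F\le|G|_{2r}/\mu .
\end{equation}

\textbf{Step 2: Comparison with the projected truth.} Replacing $\hat\alpha_m$ by $\hat U^\top\theta_m^*$ is feasible and affects no other party, so $\ell_m(\hat\theta_m)\le\ell_m(\hat P\theta_m^*)$. The lower bound in \eqref{eq:quad} at $\hat\theta_m$ and the upper bound at $\hat P\theta_m^*=\theta_m^*+(I-\hat P)\Delta_m$ give
\[
 \mu\|\Delta_m\|^2\le\langle g_m,\hat P\Delta_m\rangle+\Lambda\|(I-\hat P)\Delta_m\|^2
 \le\big(\|\hat Pg_m\|+\Lambda\|(I-\hat P)\theta_m^*\|\big)\|\Delta_m\| .
\]
Splitting $g_m=Pg_m+(I-P)g_m$ shows that $\|\hat Pg_m\|\le\|U^{*\top}g_m\|+\zeta\|g_m\|$. Since $\theta_m^*=P\theta_m^*$, we have $\|(I-\hat P)\theta_m^*\|\le\zeta B$. Now apply \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}]
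Put $t=\log(4M/\delta)$. We apply Lemma~\ref{le:net} a total of $3M+1$ times, so the failure probability is at most $4Me^{-t}=\delta$.

\textbf{Step 1: Curvature.} If $\|Y\|_F\le1$, then $|X_{m,i}^\top YX_{m,i}|\le4L^2$. By Proposition~\ref{pr:hoeff}, Lemma~\ref{le:net} applies to $\Sigma_m-\Sigma_*$ with $\tau=6L^2/\sqrt n$. Taking $k=1$ gives $\|\Sigma_m-\Sigma_*\|\le18L^2\sqrt{(2d+t)/n}\le C_{\min}/2$. Thus, for all $m$,
\begin{equation}\label{eq:design}
 \tfrac12C_{\min}I\preceq\Sigma_m\preceq2C_{\max}I .
\end{equation}
For $\theta\in\Ball$, the Hessian $\nabla^2\ell_m(\theta)=\frac1n\sum_i\Phi'(\langle\theta,X_{m,i}\rangle)X_{m,i}X_{m,i}^\top$ lies between $\gamma\Sigma_m$ and $\Sigma_m/4$. Taylor's theorem gives \eqref{eq:quad} with $\mu=\gamma C_{\min}/4$ and $\Lambda=C_{\max}/4=\chi\mu$.

\textbf{Step 2: Scores.} Condition on queries that satisfy \eqref{eq:design}. We have $g_m=\frac1n\sum_i\xi_{m,i}X_{m,i}$, where the variables $\xi_{m,i}=y_m^i-\Phi(\langle\theta_m^*,X_{m,i}\rangle)$ are independent and centered, and each lies in an interval of length $1$. For $Y$ with columns $Y_m$ and $\|Y\|_F\le1$,
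\[
 \langle G,Y\rangle=\sum_{m,i}\xi_{m,i}\frac{\langle X_{m,i},Y_m\rangle}{n},
 \qquad
 \sum_{m,i}\frac{\langle X_{m,i},Y_m\rangle^2}{n^2}=\frac1n\sum_m\|Y_m\|_{\Sigma_m}^2\le\frac{2C_{\max}}n .
\]
So Lemma~\ref{le:net} applies to $G$ with $\tau=\sqrt{C_{\max}/n}$. Taking $Y$ with one nonzero column shows that it applies to $g_m$ and $U^{*\top}g_m$ with the same $\tau$. Hence, for all $m$,
\[
 |G|_{2r}\le3\tau\sqrt{2r(d+M)+t},\qquad
 \|U^{*\top}g_m\|\le3\tau\sqrt{r+1+t},\qquad
 \|g_m\|\le3\tau\sqrt{d+1+t}.
\]

\textbf{Step 3: Substitution.} The sample-size condition gives $\|g_m\|\le\sqrt{C_{\max}}\,C_{\min}/(12L^2)$. This is at most $\Lambda/L$, because $C_{\min}\le\min\{4L^2,C_{\max}\}\le2L\sqrt{C_{\max}}$. Lemma~\ref{le:det} and \eqref{eq:design} now yield
\[
 \|\Delta_m\|_{\Sigma_m}\le\sqrt{2C_{\max}}\,\|\Delta_m\|
 \le\frac{17\chi}{\sqrt n}\Bigg(\sqrt{r+1+t}+\chi\Big(B+\frac1L\Big)\sqrt{\frac{2r(d+M)+t}{\nu M}}\Bigg).
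\]
Assumption~\ref{as:div} implies $r\le M$ and $b^2\le\|\Theta^*\|_F^2/M\le r\kappa\nu$. With $H=r^2+dr^2/M+\log(M/\delta)$, the two square roots in parentheses are therefore at most $2\sqrt H$ and $2\sqrt{\kappa H}/b$. This gives $\|\Delta_m\|_{\Sigma_m}\le K\sqrt{H/n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sub}}\label{pf:sub}
\begin{proof}
Work on the event of the preceding proof. There each $\Sigma_m$ is invertible and $\theta_m^*\in\mathcal C_m$, so $\hat J\le J$. Put $\varepsilon=2C^*\Gamma/(C_0-BL)$. Every $\theta\in\mathcal C_m$ satisfies $\|\theta-\theta_m^*\|_{\Sigma_m}\le2\Gamma$. By Cauchy--Schwarz and $V_{\theta_m^*}(\pi^*)\ge C_0-BL$,
\[
 V_\theta(\pi^*)\ge V_{\theta_m^*}(\pi^*)-2C^*\Gamma\ge(1-\varepsilon)V_{\theta_m^*}(\pi^*).
\]
Consequently,
\[
 J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi^*)\ge(1-\varepsilon)J(\pi^*).
\]
The last inequality follows from monotonicity and homogeneity of $W$ if $\varepsilon<1$, and from positivity otherwise. Since $J(\pi^*)\le C_0+BL$, the theorem follows.
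\end{proof}

\section{Technical Details for Reward-Free Model}

\subsection{Proof of Theorem~\ref{th:von}}\label{pf:von}
Besides Proposition~\ref{pr:hoeff}, this proof uses the Chernoff bound $\Prob(k\le nw/2)\le e^{-nw/8}$ for $k\sim\mathrm{Binomial}(n,w)$ \citep[Theorem~4.5]{mitzenmacher}.

\begin{proof}
Fix $m$, $s$, and $a\ne a'$, and write $k=k_{s,m}(a,a')$ and $w=w_s(a,a')$. Except with probability $3e^{-\eta}$,
\[
 |N_{s,m}(a,a')-N_{s,m}^*(a,a')|\le\sqrt{\frac{2\eta}{\max\{1,k\}}}
 \qquad\text{and}\qquad
 \max\{1,k\}\ge\frac{nw}{8\eta}.
\]
The first inequality is trivial if $k=0$, and otherwise is Proposition~\ref{pr:hoeff} applied to both tails, given the queries. The second is trivial if $nw\le8\eta$, and otherwise follows from the Chernoff bound. Since $3MSA^2e^{-\eta}\le\delta$, all these inequalities hold together with probability at least $1-\delta$.

On this event $|N_s-N_s^*|\le B_s$ entrywise, and \eqref{eq:cover} gives $p_s^*(a)B_s(a,a')^2\le16\eta^2C^\dagger/n$ for all $a,a'$. By the choice of $\hat p_s$ and $p_s^*$, and then by Cauchy--Schwarz,
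\begin{align*}
 \min_q\hat p_s^\top N_s^*q
 &\ge\min_q\hat p_s^\top(N_s-B_s)q\ge\min_qp_s^{*\top}(N_s-B_s)q\ge\min_qp_s^{*\top}(N_s^*-2B_s)q\\
 &\ge-2\max_{a'}\sum_ap_s^*(a)B_s(a,a')
 \ge-2\max_{a'}\Big(\sum_ap_s^*(a)B_s(a,a')^2\Big)^{1/2}\ge-\varepsilon .
\end{align*}
For the second claim, take $q$ to be the point mass at $\pi'(s)$ and average over $s\sim\rho$. Mixtures of policies follow by linearity.
\end{proof}

\end{document}
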